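# On bounding the partition function with spare resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heskes' allocation matrices certify that a Bethe free energy has a unique minimum. We ask whether they can also certify that this minimum bounds the partition function. We show that they can, if one unit of resources can be left unspent at each node in turn. When the strength of the potentials is ignored, this condition reduces to the tree-reweighted bound. When it is taken into account, we obtain tighter bounds, with weights outside the spanning tree polytope, that still follow from a convex minimization. On graphs with long loops these weights reach the threshold for uniqueness itself. For weak pairwise potentials on any graph, their distance to the Bethe weights is optimal to leading order. For the Curie–Weiss model above its critical temperature, the ratio of bound to partition function tends to one.

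## 1 Introduction

The Bethe free energy is often accurate, but it can have several minima and its error can have either sign. The tree-reweighted free energy (Wainwright, Jaakkola & Willsky 2005) has a single minimum, which gives an upper bound on the partition function. It achieves this by weighting each edge with the probability that it occurs in a random spanning tree. On a graph of degree $d$ the average weight is thus about $2/d$, against $1$ for Bethe, however weak the interactions are.

Heskes (2004) showed that uniqueness does not require such drastic measures. He treats the entropy of a potential as a resource to be allocated to its nodes, and finds that weak potentials have more to allocate. In his discussion he proposes to use this to build free energies that are closer to Bethe and still have one minimum. He leaves the bound aside.

Can the bound be kept as well? Uniqueness alone is not enough: on a single ferromagnetic loop the Bethe free energy is convex and underestimates the partition function. The usual proof of the bound does not help either, since it rests on an entropy inequality for all distributions, in which the potentials play no role.

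The answer lies in a detail of Heskes' construction for trees, which ends with one unit of resources left at the root. We show that this spare unit is what produces a bound, and that weak potentials can supply it in graphs with many loops.

## 2 Outline

Section 3 writes the free energy as a function of the node pseudomarginals alone. Section 4 describes the resources of a potential. It includes an estimate that does not depend on the number of nodes in the potential, and hence a new uniqueness condition for ordinary loopy belief propagation.

The main result is Theorem 5.1. A spare unit at a node means that the free energy stays convex when the entropy of that node is added to it. By Jensen's inequality, clamping the node and summing over its states can then only lower the approximate partition function. Once all nodes are clamped, the approximation is exact.

Sections 6 and 7 show that the condition is sharp for long loops and for weak potentials. Section 8 compares it with other work and gives two examples.

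## 3 Reweighted Bethe free energies

### 3.1 Definition

We consider nodes $\beta=1,\dots,N$ with finitely many states, positive potentials $\Psi_\alpha=e^{\psi_\alpha}$ on subsets $\alpha$ of the nodes, and

$$Z=\sum_X\prod_\alpha\Psi_\alpha(X_\alpha).$$

Single-node terms are absorbed in the potentials. A model is *pairwise* if the subsets $\alpha$ are the edges of a simple graph.

Choose weights $0<\rho_\alpha\le1$ and put $n_\beta=\sum_{\alpha\ni\beta}\rho_\alpha$. Pseudomarginals are distributions $Q_\alpha$ and $q_\beta$ such that $Q_\alpha$ has marginal $q_\beta$ whenever $\beta\in\alpha$. With $S$ the entropy and $I(Q_\alpha)=\sum_{\beta\in\alpha}S(q_\beta)-S(Q_\alpha)\ge0$, we define

$$F_\rho=-\sum_\alpha E_{Q_\alpha}\psi_\alpha-\sum_\beta S(q_\beta)+\sum_\alpha\rho_\alpha I(Q_\alpha),\qquad \log Z_\rho=-\min F_\rho. \tag{1}$$

The Bethe free energy has $\rho=1$. Since $Z_\rho$ is nonincreasing in each weight, larger weights give tighter upper bounds.

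The positive stationary points of (1) correspond to the fixed points of fractional belief propagation (Wiegerinck & Heskes 2003), which for $\rho=1$ is loopy belief propagation. We identify fixed points that have the same pseudomarginals.

### 3.2 Reduction to the nodes

A *tilt* of a positive potential $\Phi$ is a distribution $\Phi(X)\prod_\beta\mu_\beta(x_\beta)$ with positive $\mu_\beta$. Let $\Phi_\alpha=\Psi_\alpha^{1/\rho_\alpha}$, and let $G_\alpha(q)$ be the minimum of $\sum Q_\alpha\log(Q_\alpha/\Phi_\alpha)$ over all $Q_\alpha$ with marginals $q_\beta$. Minimizing (1) over the $Q_\alpha$ leaves

$$F(q)=\sum_\alpha\rho_\alpha G_\alpha(q)+\sum_\beta(n_\beta-1)S(q_\beta). \tag{2}$$

Each $G_\alpha$ is convex. It is also continuous: compactness gives lower semicontinuity, and a convex function on a polytope is upper semicontinuous (Rockafellar 1970, Theorem 10.2).

For positive $q$, the minimizing $Q_\alpha$ is the unique tilt of $\Phi_\alpha$ with marginals $q$, and it is analytic in $q$. These are standard facts about exponential families (Wainwright & Jordan 2008, Chapter 3). The fixed points are therefore the positive critical points of $F$.

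**Lemma 3.1** *All minimizers of $F$ are positive. If $F$ is convex, there is exactly one fixed point, and it is the minimizer.*

**Proof** Write

$$F=\sum_\alpha\rho_\alpha\Big[G_\alpha+\sum_{\beta\in\alpha}S(q_\beta)\Big]-\sum_\beta S(q_\beta).$$

Up to a constant, the gradient of a bracket with respect to $q_\beta$ is $\log(\mu_\beta/q_\beta)$. The function $q_\beta/\mu_\beta$ is proportional to an average of $\Phi_\alpha$ over the other nodes, so the brackets are Lipschitz. The last term has slope $-\infty$ when we move inwards from the boundary. Hence no minimizer lies on the boundary.

If $F$ is convex, its critical points are its minimizers. If there were two, $F$ would be constant between them. By analyticity it would be constant on the whole chord through them, giving a minimizer on the boundary. ∎

Our test case is the *ferromagnet*, with $x_\beta=\pm1$ and $\psi_\alpha=Jx_\beta x_\gamma$ on each edge $\alpha=\{\beta,\gamma\}$, where $J>0$. By symmetry the uniform $q$ is a critical point. So, whenever $F$ is convex,

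$$\log Z_\rho=N\log2+\sum_\alpha\rho_\alpha\log\cosh(J/\rho_\alpha). \tag{3}$$

## 4 The resources of a potential

### 4.1 Affordable allocations

We call a vector with entries $A_\beta\in[0,1]$ *affordable* for a potential $\Phi$ if

$$\sum_\beta A_\beta\operatorname{Var}_Q\big(E_Q[h\mid x_\beta]\big)\le\operatorname{Var}_Q h \tag{4}$$

for every tilt $Q$ of $\Phi$ and every function $h$. The affordable vectors form a compact convex set.

For a single $Q$, (4) defines the maximal correlation ribbon (Beigi & Gohari 2018). The passage from variances under all tilts to a statement about entropies, made in the next lemma, also underlies entropic independence (Anari et al. 2022).

**Lemma 4.1** *If $A$ is affordable for $\Phi_\alpha$, then $G_\alpha(q)+\sum_{\beta\in\alpha}A_\beta S(q_\beta)$ is convex.*

**Proof** Move a positive $q$ along a straight line. Let $Q$ be the minimizing tilt and put $h=Q'/Q$. Then

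$$G_\alpha''=\sum Q''\,[1+\log(Q/\Phi_\alpha)]+\sum (Q')^2/Q=\operatorname{Var}_Qh,$$

because $\log(Q/\Phi_\alpha)$ is a sum of single-node terms and $q''=0$. Furthermore $E_Q[h\mid x_\beta]=q_\beta'/q_\beta$, so that $S(q_\beta)''=-\operatorname{Var}_Q(E_Q[h\mid x_\beta])$. Thus (4) gives convexity in the interior, and continuity extends it to the boundary. ∎

### 4.2 Resources from strength

Heskes defines the *strength* of a potential $\Phi=e^\phi$ on $k$ nodes as

$$\omega=\max_{X,\hat X}\Big[\phi(X)+(k-1)\phi(\hat X)-\sum_\beta\phi(\hat X_{\setminus\beta},x_\beta)\Big]. \tag{5}$$

It is unchanged by tilting. We write $\omega_\alpha$ for the strength of $\Psi_\alpha$, so that $\Phi_\alpha$ has strength $\omega_\alpha/\rho_\alpha$. For the ferromagnet $\omega_\alpha=4J$.

**Lemma 4.2** *Let $\Phi$ have strength at most $\omega$, and put $t=\tanh(\omega/4)$ and $\sigma=1-e^{-\omega}$. A vector $A$ with entries in $[0,1]$ is affordable in each of these cases:*

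*(a) $\sum_\beta A_\beta\le1$;*

*(b) $\Phi$ has two nodes and $(1-A_1)(1-A_2)\ge t^2A_1A_2$;*

*(c) $(1-\sigma)\max_\beta A_\beta+\sigma\sum_\beta A_\beta\le1$;*

*(d) $A_\beta=\max(0,1-\omega/2)$ for all $\beta$, whatever the number of nodes.*

Cases (a) and (c) are the resource conditions in Theorems 4.2 and 8.1 of Heskes (2004). Case (b) rests on the classical contraction coefficient of Birkhoff (1957) and Hopf (1963).

**Proof** Case (a) holds because conditioning reduces variance. In the other cases we show that

$$\operatorname{Var}\sum_\beta A_\beta f_\beta\le\sum_\beta A_\beta\operatorname{Var}f_\beta \tag{6}$$

for all tilts $Q$ and all functions $f_\beta(x_\beta)$. This suffices: for $f_\beta=E[h\mid x_\beta]$ the left side of (4) equals $\operatorname{Cov}(h,\sum A_\beta f_\beta)$, and Cauchy–Schwarz with (6) gives (4).

(b) We may assume $\omega>0$. For fixed $x_1,\hat x_1$, the ratio $Q(x_2\mid x_1)/Q(x_2\mid\hat x_1)$ lies in an interval $[a,ae^\omega]$ containing $1$. The total variation distance between these two conditionals is therefore at most

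$$\frac{(1-a)(ae^\omega-1)}{a(e^\omega-1)}\le t.$$

Hence conditional expectation, in either direction, shrinks the range of a function by a factor $t$. The composition of both directions has eigenvalues at most $t^2$ on functions of mean zero. So the correlation of $f_1$ and $f_2$ is at most $t$ in absolute value, and (6) follows from the inequality of arithmetic and geometric means.

(c) Lemma 7.1 of Heskes (2004) states that every tilt satisfies $Q(x_\beta,x_\gamma)\le e^\omega Q(x_\beta)Q(x_\gamma)$ for $\beta\ne\gamma$. Tilt further, so that these two nodes concentrate on $\hat x_\beta$ and $\hat x_\gamma$. In the limit, the inequality says that the two-node marginal of $Q$ has strength at most $\omega$. As in (b), all correlations are then at most $t\le\sigma$. The left side of (6) is thus at most

$$\sum_\beta A_\beta\Big(A_\beta+\sigma\sum_{\gamma\ne\beta}A_\gamma\Big)\operatorname{Var}f_\beta,$$

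and each expression in parentheses is at most $1$.

(d) Draw $X$ and $\hat X$ independently from $Q$. Put $D_\beta=f_\beta(x_\beta)-f_\beta(\hat x_\beta)$ and $T=\sum_\beta D_\beta$. Let $(X^\beta,\hat X^\beta)$ be the pair obtained by exchanging $x_\beta$ and $\hat x_\beta$, and set

$$\Lambda_\beta=\log\frac{Q(X)Q(\hat X)}{Q(X^\beta)Q(\hat X^\beta)}.$$

Adding the brackets in (5) for $(X,\hat X)$ and $(\hat X,X)$ gives $\sum_\beta\Lambda_\beta\le2\omega$.

Fix $\beta$ and condition on the pair $(X,\hat X)$ up to this exchange. If $x_\beta\ne\hat x_\beta$, two outcomes remain, with probabilities $(1\pm\theta)/2$. On them $D_\beta=\pm v$, $T=u\pm v$ and $\Lambda_\beta=\pm2\operatorname{artanh}\theta$, for some $u$ and $v$. The conditional expectation of $T^2\Lambda_\beta-4D_\beta(T-D_\beta)$ equals

$$4uv(\operatorname{artanh}\theta-\theta)+2(u^2+v^2)\,\theta\operatorname{artanh}\theta.$$

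This is nonnegative, since $|\operatorname{artanh}\theta-\theta|\le\theta\operatorname{artanh}\theta$. If $x_\beta=\hat x_\beta$, the conditional expectation is zero. Summing over $\beta$,

$$4\Big(ET^2-\sum_\beta ED_\beta^2\Big)\le2\omega\,ET^2.$$

That is, $(1-\omega/2)\operatorname{Var}\sum f_\beta\le\sum\operatorname{Var}f_\beta$, which gives (6). ∎

### 4.3 Conditions for uniqueness

An *allocation matrix* has entries $A_{\alpha\beta}$, $\beta\in\alpha$, with row $\alpha$ affordable for $\Phi_\alpha$. Its *load* on node $\beta$ is

$$\ell_\beta=\sum_{\alpha\ni\beta}\rho_\alpha(1-A_{\alpha\beta}).$$

Heskes' compensation condition, $\sum_\alpha\rho_\alpha A_{\alpha\beta}\ge n_\beta-1$, reads $\ell_\beta\le1$. We can rewrite (2) as

$$F=\sum_\alpha\rho_\alpha\Big[G_\alpha+\sum_{\beta\in\alpha}A_{\alpha\beta}S(q_\beta)\Big]-\sum_\beta(1-\ell_\beta)S(q_\beta). \tag{7}$$

The brackets are convex by Lemma 4.1. If all loads are at most $1$, then $F$ is convex and the fixed point is unique.

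We will often use two kinds of *symmetric rows*. For any potential, Lemma 4.2(d) gives a row that adds at most $\omega_\alpha/2$ to each load. For an edge, put $t_\alpha=\tanh(\omega_\alpha/(4\rho_\alpha))$. The row with both entries $1/(1+t_\alpha)$ is affordable by Lemma 4.2(b), and adds

$$\frac{\rho_\alpha t_\alpha}{1+t_\alpha}=\frac{\rho_\alpha}2\big(1-e^{-\omega_\alpha/(2\rho_\alpha)}\big)\le\frac{\omega_\alpha}4. \tag{8}$$

The first kind of row gives the following.

**Corollary 4.3** *Loopy belief propagation, with potentials of any size, has a unique fixed point if $\sum_{\alpha\ni\beta}\omega_\alpha\le2$ for all $\beta$.*

## 5 Conditions for a bound

### 5.1 Main result

We say that an allocation matrix is *rooted at $r$* if

$$\ell_r=0\qquad\text{and}\qquad\ell_\beta\le1\quad\text{for all }\beta>r. \tag{9}$$

The root thus receives one unit more than it needs, and nothing is required of earlier nodes. Weights $\rho$ are *admissible* if, for some numbering of the nodes, there is for every $r$ an allocation matrix rooted at $r$.

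We define $Z_\rho(x_1,\dots,x_r)$ as in (1), with the first $r$ node pseudomarginals fixed to point masses at these states.

**Theorem 5.1** *If $\rho$ is admissible, then $F$ is convex, there is a unique fixed point, and*

$$\sum_{x_r}Z_\rho(x_1,\dots,x_r)\le Z_\rho(x_1,\dots,x_{r-1}) \tag{10}$$

*for all $r$ and all $x_1,\dots,x_{r-1}$. In particular, $Z\le Z_\rho$.*

**Proof** The matrix rooted at node $1$ has all loads at most $1$. This gives convexity and uniqueness.

Now fix $x_1,\dots,x_{r-1}$, and insert the matrix rooted at $r$ in (7). On the face where the earlier nodes are clamped, their entropies vanish, and

$$F+S(q_r)=\sum_\alpha\rho_\alpha\Big[G_\alpha+\sum_{\beta\in\alpha}A_{\alpha\beta}S(q_\beta)\Big]-\sum_{\beta>r}(1-\ell_\beta)S(q_\beta).$$

Every term on the right is convex.

For each state $x$ of node $r$, let $q^x$ be a minimizer that defines $z_x=Z_\rho(x_1,\dots,x_{r-1},x)$. Put $p(x)=z_x/\sum_yz_y$ and $q=\sum_xp(x)q^x$. Then $q_r=p$, while $S(q_r^x)=0$. Jensen's inequality gives

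$$F(q)\le\sum_xp(x)F(q^x)-S(p)=-\log\sum_xz_x.$$

The left side is at least $-\log Z_\rho(x_1,\dots,x_{r-1})$, which proves (10).

With all nodes clamped, $Z_\rho(X)=\prod_\alpha\Psi_\alpha(X_\alpha)$. Applying (10) for $r=N,\dots,1$ gives $Z\le Z_\rho$. ∎

### 5.2 Recovering the tree-reweighted bound

Consider a connected pairwise model, and let $\rho_\alpha$ be the probability that edge $\alpha$ belongs to a random spanning tree. Let $A_{\alpha\beta}$ be the conditional probability, given that it does, that $\beta$ is the end nearer to $r$ in the tree. The rows sum to $1$, so they are affordable. The load on $\beta$ is its expected number of parents, which is $0$ at $r$ and $1$ elsewhere. Tree weights are therefore admissible for all potentials.

Conversely, suppose that (9) can be met for every $r$ with rows that sum to at most $1$. For a set $B$ of nodes, use the matrix rooted at its first node. Then

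$$\sum_{\alpha\subset B}\rho_\alpha\le\sum_{\beta\in B}\ell_\beta\le|B|-1.$$

These inequalities define the forest polytope. So without the strengths we get the known bound and no more; compare the description of spanning trees by orientations in Martin (1991). With the strengths we can leave that polytope at every positive temperature.

**Proposition 5.2** *Consider a pairwise model on a 2-connected graph with $N\ge3$. Let $\rho$ come from a distribution that gives every spanning tree positive probability. Then $(1+\eta)\rho$ is admissible for some $\eta>0$. Unless all strengths vanish, $Z\le Z_{(1+\eta)\rho}<Z_\rho$.*

**Proof** There are no bridges, so all $\rho_\alpha<1$. Fix $r$ and take the matrix above. By 2-connectedness, each edge that does not contain $r$ occurs with both orientations. Its entries therefore lie in $(0,1)$ and satisfy Lemma 4.2(b) strictly, and we can increase both a little.

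Every node other than $r$ lies on such an edge, so all loads are now below $1$, and still $\ell_r=0$. This survives a small increase of the weights, which only lowers the $t_\alpha$.

Finally, if $\omega_\alpha>0$, no tilt of $\Phi_\alpha$ is a product. Hence $I(Q_\alpha)>0$ at the new minimizer, and the last inequality is strict. ∎

### 5.3 Some implications

Under the condition of Heskes' Corollary 8.3, admissible weights are available in closed form. We put $\omega_{\gamma\nu}=0$ when $\{\gamma,\nu\}$ is not an edge.

**Corollary 5.3** *Suppose that a pairwise model has $\sum_{\alpha\ni\beta}\omega_\alpha<4$ for all $\beta$. Then the following edge weights are admissible:*

$$\rho_{\beta\gamma}=1-\frac14\sum_{\nu>\beta}\omega_{\gamma\nu}\qquad(\beta<\gamma). \tag{11}$$

**Proof** Fix $r$. Give the edge $\beta<\gamma$ the row $(0,1)$ if $\beta<r$, the row $(1,0)$ if $\beta=r$, and the symmetric row if $\beta>r$. Then $\ell_r=0$. By (8), a node $\gamma>r$ has load at most $\frac14\sum_{\nu>r}\omega_{\gamma\nu}$, plus $\rho_{r\gamma}$ if it neighbors $r$. In both cases the total is at most $1$. ∎

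**Proposition 5.4** *For a pairwise model with admissible weights,*

$$0\le\log Z_\rho-\log Z\le\sum_\alpha\frac{\omega_\alpha^2}{8\rho_\alpha}.$$

**Proof** Take the minimizer of (1) and let $\pi=\prod_\beta q_\beta$. Subtract single-node terms from $\psi_\alpha$ to obtain a function $\tilde\psi_\alpha$ whose $\pi$-mean in each argument is zero. The mean-field bound $\log Z\ge\sum_\alpha E_\pi\psi_\alpha+\sum_\beta S(q_\beta)$ and the Gibbs variational principle give

$$\log\frac{Z_\rho}Z\le\sum_\alpha\big[E_{Q_\alpha}\tilde\psi_\alpha-\rho_\alpha I(Q_\alpha)\big]\le\sum_\alpha\rho_\alpha\log E_\pi e^{\tilde\psi_\alpha/\rho_\alpha}.$$

With its first argument fixed, $\tilde\psi_\alpha$ has mean zero and, by (5), range at most $\omega_\alpha$. Hoeffding's lemma finishes the proof. ∎

For degrees at most $d$ and strengths at most $4b/d$ with $b<1$, the weights (11) are at least $1-b$. The error per node is then at most $b^2/(d(1-b))$, for all fields, signs and numbers of states.

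Inequality (10) also gives an exact sampler, by the self-reducible rejection method of Huber (2006). For $r=1,\dots,N$, choose $x_r$ with probability $Z_\rho(x_1,\dots,x_r)/Z_\rho(x_1,\dots,x_{r-1})$, and restart with the remaining probability. One pass returns $X$ with probability $\prod_\alpha\Psi_\alpha(X_\alpha)/Z_\rho$, so it succeeds with probability $Z/Z_\rho$.

## 6 Long loops

### 6.1 Moving resources to the root

When loops are long, a small surplus at every node can be collected into a full unit at the root. By the *girth* we mean the smallest number of potentials on a loop of the factor graph. In the next theorem the potentials may have any size.

**Theorem 6.1** *Suppose that some allocation matrix has all loads at most $\kappa$, where $0<\kappa<1$. Let $R\ge1$ be an integer. If the girth exceeds $2R$ and all $\rho_\alpha\le1-\kappa^R$, then $\rho$ is admissible.*

**Proof** Call the given matrix $A^0$ and fix $r$. The depth of a node is the number of potentials on a shortest path to it from $r$. A potential has level $j$ if its nearest node has depth $j-1$.

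For $1\le j\le R$, the girth assumption has two consequences. A potential of level $j$ contains just one node of depth $j-1$, which we call its parent. A node of depth $j$ lies in just one potential of level $j$, and its other potentials have level $j+1$.

Put $m_1=0$ and $m_j=\kappa^{R+1-j}$ for $2\le j\le R+1$. For a potential of level $j\le R$, replace its row by

$$m_jA^0_\alpha+(1-m_j)\,e_{\text{parent}},$$

with $e$ a unit vector. This is affordable by convexity and Lemma 4.2(a). Keep all other rows.

The root has load $0$. Since $m_j$ is increasing, a node of depth $1$ has load at most $\max_\alpha\rho_\alpha+\kappa m_2\le1$. A node of depth $2\le j\le R$ has load at most $1-m_j+\kappa m_{j+1}=1$. All other loads are unchanged. ∎

For example, if $\sum_{\alpha\ni\beta}\omega_\alpha\le2\kappa$ for all $\beta$, symmetric rows show that $\rho_\alpha=1-\kappa^R$ is admissible. By (1), the resulting bound exceeds the Bethe estimate of $\log Z$ by at most $\kappa^R\sum_\alpha\log|X_\alpha|$, where $|X_\alpha|$ counts joint states.

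### 6.2 The threshold for uniform weights

**Corollary 6.2** *Fix $d$, $\omega>0$ and a common weight $\rho<1$, and let*

$$\kappa=\frac{\rho d}2\big(1-e^{-\omega/(2\rho)}\big).$$

*(a) If $\kappa<1$, choose $R$ with $\kappa^R\le1-\rho$. Then $\rho$ is admissible for every pairwise model with degrees at most $d$, strengths at most $\omega$ and girth above $2R$.*

*(b) If $\kappa>1$, the ferromagnet of strength $\omega$ has more than one fixed point on every $d$-regular graph.*

**Proof** Part (a) follows from (8) and Theorem 6.1.

For (b), take $q_\beta(x)=(1+mx)/2$ at all nodes and put $t=\tanh(\omega/(4\rho))$. At $m=0$, the function $h$ in the proof of Lemma 4.1 is $(x_\beta+x_\gamma)/(1+t)$. Hence $G_\alpha''=2/(1+t)$, and (2) gives $F''=N(1-\kappa)<0$. The uniform fixed point is thus not a minimizer, and Lemma 3.1 supplies another one. ∎

For sufficiently long loops, then, any common weight below $1$ that is strictly inside the uniqueness range also gives a bound. This holds at every temperature.

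## 7 Weak potentials

### 7.1 A matrix criterion

Fix a pairwise model and a root $r$, and keep only the nodes $\beta\ge r$ and the edges among them. For $0\le\tau_\alpha\le t_\alpha$, define a symmetric matrix $H(\tau)$ by

$$w^\top Hw=\sum_\beta w_\beta^2+\sum_{\alpha=\{\beta,\gamma\}}\rho_\alpha\frac{\tau_\alpha^2(w_\beta^2+w_\gamma^2)-2\tau_\alpha w_\beta w_\gamma}{1-\tau_\alpha^2}.$$

**Lemma 7.1** *If every such $H(\tau)$ is positive definite with $(H^{-1})_{rr}\le1$, there is an allocation matrix rooted at $r$.*

**Proof** Discarded edges can be given rows that put no load on the remaining nodes. The attainable load vectors form a compact convex set. Suppose that none of them satisfies (9). By separation, and a small perturbation of the separating functional, there are $w_\beta>0$ such that all attainable loads satisfy

$$\sum_{\beta\ge r}w_\beta^2\ell_\beta>\sum_{\beta>r}w_\beta^2. \tag{12}$$

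For $\alpha=\{\beta,\gamma\}$ choose

$$\tau_\alpha=\min\Big(t_\alpha,\frac{w_\beta}{w_\gamma},\frac{w_\gamma}{w_\beta}\Big),\qquad A_{\alpha\beta}=\frac{1-\tau_\alpha w_\gamma/w_\beta}{1-\tau_\alpha^2},$$

and $A_{\alpha\gamma}$ symmetrically. Then $A_{\alpha\beta}\ge0$ and $1-A_{\alpha\beta}=\tau_\alpha(w_\gamma/w_\beta)A_{\alpha\gamma}\ge0$. If $\tau_\alpha=t_\alpha$, Lemma 4.2(b) holds with equality. Otherwise the row is a unit vector. So all rows are affordable.

For these rows, the right side of (12) minus the left side equals $w^\top Hw-w_r^2$. This is nonnegative, since $w_r^2\le(H^{-1})_{rr}\,w^\top Hw$. We have a contradiction. ∎

### 7.2 The price of a loop

Tree reweighting gives up a total weight $\sum_\alpha(1-\rho_\alpha)$ equal to the number of independent loops. We now determine how much has to be given up when the potentials are weak.

**Theorem 7.2** *Fix a graph with girth $g<\infty$ and $L$ loops of length $g$. Consider the weights for which $Z\le Z_\rho$ holds in every pairwise model on this graph with strengths at most $4J$. As $J\to0$, the infimum of $\sum_\alpha(1-\rho_\alpha)$ over these weights is*

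$$(2L+o(1))\,J^{g-2}.$$

*This value is achieved by weights that are admissible in all these models.*

**Proof** *Necessity.* Take the ferromagnet. For small $J$, (8) makes $F$ convex for every $\rho$, so (3) applies. The expansion of $Z$ in even subgraphs gives

$$\log Z=N\log2+\sum_\alpha\log\cosh J+(L+o(1))J^g.$$

With $u=J/\rho$, minus the derivative of $\rho\log\cosh(J/\rho)$ with respect to $\rho$ is $u\tanh u-\log\cosh u\le u^2/2$. Integrating from $\rho_\alpha$ to $1$, we see that $Z\le Z_\rho$ requires

$$\frac{J^2}2\sum_\alpha\Big(\frac1{\rho_\alpha}-1\Big)\ge(L+o(1))J^g.$$

If $\epsilon=\sum_\alpha(1-\rho_\alpha)<1$, the sum on the left is at most $\epsilon/(1-\epsilon)$. This gives the lower bound.

*Sufficiency.* Number the nodes arbitrarily. Let $L_\alpha$ count the loops of length $g$ that contain $\alpha$ and whose first node belongs to $\alpha$. Then $\sum_\alpha L_\alpha=2L$. Fix $\eta>0$ and take

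$$1-\rho_\alpha=(L_\alpha+\eta)J^{g-2}.$$

We verify Lemma 7.1 for each $r$. All $\tau_\alpha\le(1+o(1))J$, so $H$ is positive definite for small $J$. Put $\Delta(\tau,\rho)=(H^{-1})_{rr}-1$ and $U=\sum_{\alpha\ni r}\tau_\alpha^2$.

Expand $H^{-1}=\sum_k(\mathrm{Id}-H)^k$ in powers of $\tau$. Every monomial of $\Delta$ has degree at least two in the variables $\tau_\alpha$ with $\alpha\ni r$. The quadratic part is $-\sum_{\alpha\ni r}\rho_\alpha(1-\rho_\alpha)\tau_\alpha^2$, and the derivatives of the remainder with respect to $\rho$ are $O(JU)$. Hence

$$\Delta(\tau,\rho)=\Delta(\tau,1)-\sum_{\alpha\ni r}\rho_\alpha(1-\rho_\alpha)\tau_\alpha^2+O(J^{g-1}U). \tag{13}$$

At $\rho=1$ the inverse of $H$ counts non-backtracking walks, a known relation (compare Watanabe & Fukumizu 2011). To see this, weight a walk by the product of its $\tau_\alpha$. Let $w_\beta$ be the total weight of such walks from $r$ to $\beta$, and $w_{\gamma\beta}$ that of those with last step $\gamma\to\beta$. From $w_{\gamma\beta}=\tau_\alpha(w_\gamma-w_{\beta\gamma})$ we get

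$$w_{\gamma\beta}=\frac{\tau_\alpha w_\gamma-\tau_\alpha^2w_\beta}{1-\tau_\alpha^2}.$$

The identity $w_\beta=\delta_{\beta r}+\sum_\gamma w_{\gamma\beta}$ now reads $Hw=e_r$.

Thus $\Delta(\tau,1)$ is the weight of the nonempty non-backtracking walks from $r$ to $r$. None is shorter than $g$. Those of length $g$ are the loops of length $g$ with first node $r$, each taken in two directions. The longer ones contribute $O(J^{g-1}U)$. Applying $2\tau_\alpha\tau_{\alpha'}\le\tau_\alpha^2+\tau_{\alpha'}^2$ to the two edges of each loop at $r$, we find

$$\Delta(\tau,1)\le J^{g-2}\sum_{\alpha\ni r}(L_\alpha+o(1))\tau_\alpha^2.$$

By (13), $\Delta(\tau,\rho)\le-(\eta-o(1))J^{g-2}U$, uniformly in $\tau$. This is at most zero for small $J$, so the weights are admissible. Since $\eta$ is arbitrary, the theorem follows. ∎

## 8 Comparison and illustration

### 8.1 Comparison with other work

The closest results concern clamping. Weller & Domke (2016) proved (10) for tree weights, by decomposing the entropy over spanning trees. Weller & Jebara (2014) used repeated clamping to prove that the Bethe estimate is a *lower* bound for attractive binary models. We borrow that induction from them. What we add is a criterion for the clamping step that depends on the strengths and holds outside the forest polytope.

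Several authors choose weights closer to Bethe than the tree weights. Meshi et al. (2009) impose convexity through the structure of the graph, and Leisenberger & Pernkopf (2025) adapt the weights to the model. Neither establishes a bound on $Z$ for the new weights. Behjoo & Chertkov (2024) show for attractive Ising models that some weight between the tree and Bethe weights is exact, but locating it requires $Z$ or an estimate of it. For permanents, a fractional upper bound was proved by Anari & Rezaei (2019).

To our knowledge, the published guarantees for (1) on general pairwise models stop at the forest polytope. Conditional entropy decompositions (Globerson & Jaakkola 2007) and weighted mini-buckets (Liu & Ihler 2011) tighten the bound in another way, through larger regions. They too use inequalities that hold for all potentials.

As for uniqueness, Corollary 4.3 doubles the constant in Heskes' Corollary 8.4 and removes its restriction to pairwise potentials. The field-independent conditions of Mooij & Kappen (2007) and Watanabe & Fukumizu (2011) are better than Corollary 4.3 for pairwise potentials, but deteriorate with the size of a potential.

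Take, for instance, soft clauses on $k$ binary nodes, with $\psi_\alpha=-\lambda$ in one joint state and $0$ elsewhere. These have strength $\lambda$. With $d$ clauses at every node, those conditions require $(d-1)(k-1)\tanh(\lambda/4)<1$. Corollary 4.3 asks for $d\lambda\le2$, for every $k$.

### 8.2 Illustration

**The toroidal grid.** Consider Heskes' example of a $3\times3$ toroidal ferromagnet. Take $J=\frac38\log\frac53\approx0.19$ and $\rho_\alpha=3/4$, so that $t_\alpha=1/4$. Any root has four neighbors and four distant nodes. We use the following rows, which satisfy Lemma 4.2(b) with equality.

| Edge | Row |
|---|---|
| root, neighbor | $(1,\ 0)$ |
| neighbor, distant node | $(14/15,\ 8/15)$ |
| two neighbors, or two distant nodes | $(4/5,\ 4/5)$ |

A neighbor has load $\frac34(1+\frac15+\frac2{15})=1$, and a distant node has load $\frac34(\frac{14}{15}+\frac25)=1$. So the weight $3/4$ is admissible. The same certificate serves every model on this graph with at most this strength. The best tree weight for the ferromagnet is $4/9$.

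Equation (3) and direct enumeration give the following values.

| | Bethe | exact | $\rho=3/4$ | best tree weights |
|---|---|---|---|---|
| $\log Z-9\log2$ | 0.328 | 0.392 | 0.436 | 0.721 |

The error of the bound is reduced by a factor of more than seven.

**The Curie–Weiss model.** Take the ferromagnet on the complete graph, with $J=b/N$ and $0<b<1$. The weights (11) are $\rho_{\beta\gamma}=1-b(N-\beta-1)/N$. By (3),

$$\log Z_\rho-N\log2\;\longrightarrow\;\int_0^1\frac{b^2s}{2(1-bs)}\,ds=-\frac{b+\log(1-b)}2.$$

On the other hand, $2^{-N}Z=E\exp[b(Y_N^2-1)/2]$, where $Y_N$ is the sum of $N$ independent uniform signs divided by $\sqrt N$. By the central limit theorem and Fatou's lemma, its lower limit is at least $e^{-b/2}(1-b)^{-1/2}$. Together with $Z\le Z_\rho$, this proves

$$Z_\rho/Z\to1\qquad\text{for every }0<b<1.$$

The Bethe estimate of $\log Z-N\log 2$ tends to $b^2/4$, and so misses $Z$ by a constant factor. For tree weights, (3) and Jensen's inequality give $Z_\rho\ge2^N\cosh^{N-1}(b/2)$, which is too large by an exponential factor.

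## 9 Discussion

Uniqueness and the upper bound come from the same accounting. Loads of at most one give a unique fixed point, and a load of zero at each node in turn gives the bound. The resulting conditions

- contain the tree-reweighted bound as the case in which strength is ignored;
- apply to potentials of any size and to nodes with any number of states;
- do not depend on the single-node terms;
- are sharp in the senses of Corollary 6.2, Theorem 7.2 and the Curie–Weiss example.

The conditions are not necessary for a particular model. Because they allow for all fields, they cannot profit from strong evidence that suppresses correlations. We have also not shown that fractional belief propagation converges for admissible weights. The bound does not depend on this, since it can be computed by minimizing the convex function (2).

Finally, the best constant in Corollary 4.3 lies between $2$ and $4$. The upper limit follows from the proof of Corollary 6.2(b), with $\rho=1$ and large $d$. We do not know its exact value.
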